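\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\BT}{\mathcal{R}_{\mathrm{BT}}}

\begin{document}
\title{One-shot source coding with side information under maximum distortion: dimension-free rate loss and embeddings into Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In lossless source coding, an encoder loses almost nothing by not seeing the decoder's side information. We determine when this remains true under a maximum distortion criterion, if the distortion may be relaxed. Our sources have finite range and are otherwise arbitrary. Suppose that the distortion is relaxed by a factor $\alpha>1$. Under squared error, in any dimension, the one-shot rate grows to first order by at most the factor $\alpha/(\alpha-1)$, and this factor is optimal. Under absolute error the factor is $1+2\alpha/(\alpha-1)^2$, which is optimal for $\alpha\ge2$. A normed space admits a finite factor for some $\alpha$ if and only if it embeds coarsely into Hilbert space. The same condition characterizes the metric spaces in which the factor can be brought arbitrarily close to one, for blocks of letters of which a small fraction may be reproduced badly. Finally, for two correlated i.i.d.\ sources under expected distortion, we show that the Berger--Tung inner bound approximates the whole rate-distortion region within a factor $2$ for squared error and a factor $3$ for absolute error.
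\end{abstract}

\section{Introduction}
Warsi \cite{warsi} proved one-shot bounds for distributed lossless coding, for lossless coding with a helper, and for coding a single source under a maximum distortion criterion. This manuscript asks what distributed encoding costs when distortion is allowed. We study the question in three settings.

\paragraph{Source coding with side information under maximum distortion criterion:}
Alice holds $X$ and Charlie holds $Y$. Alice sends one message, and Charlie must output $\hat X$ such that $d(X,\hat X)\le D$ with probability at least $1-\eps$. Let $\ell^\eps[X|Y;d,D]$ be the number of bits that she needs. Let $H_0^\eps[X|Y;d,D]$ be the number that she would need if she also saw $Y$ (see Definitions \ref{def:H} and \ref{def:l}). The second quantity is the cut-set bound on the first, and it extends the smooth zeroth order R\'enyi entropy. In the lossless case $\ell^{\eps+\delta}$ exceeds $H_0^\eps$ by at most about $\log(1/\delta)$ \cite{renner-wolf}.

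We begin with the distortion functions $d_2(x,\hat x)=\|x-\hat x\|_2^2$ and $d_1(x,\hat x)=\|x-\hat x\|_1$ on $\R^n$. For $\alpha>1$ let
\[
\kappa_2(\alpha):=\frac{\alpha}{\alpha-1},\qquad \kappa_1(\alpha):=1+\frac{2\alpha}{(\alpha-1)^2}.
\]

\begin{theorem}\label{th:ach}
(Achievability) Let $p\in\{1,2\}$ and $\alpha>1$. There is a constant $C$, depending only on $\alpha$, with the following property. Let $(X,Y)$ have finite range, with $X\in\R^n$ for any $n$. Let $D>0$, $\eps\in[0,1)$, $\delta\in(0,\frac12]$ and $R=H_0^\eps[X|Y;d_p,D]$. Then
\[
\ell^{\eps+\delta}[X|Y;d_p,\alpha D]\le\kappa_p(\alpha)R+C\Big(\sqrt{R\log(1/\delta)}+\log(1/\delta)\Big).
\]
\end{theorem}

\begin{theorem}\label{th:con}
(Converse) Let $p\in\{1,2\}$, $\alpha>1$ and $\eta>0$. Put
\[
\kappa_2^-(\alpha):=\kappa_2(\alpha),\qquad \kappa_1^-(\alpha):=1+\frac{\alpha\min\{\alpha,2\}}{(\alpha-1)^2}.
\]
There is $\eps>0$ such that, for every sufficiently large integer $N$, there are $n$, $D>0$ and a pair $(X,Y)$ of finite range with $X\in\{-1,1\}^n$ for which
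\[
H_0^0[X|Y;d_p,D]\le\log N\quad\text{and}\quad \ell^\eps[X|Y;d_p,\alpha D]\ge(\kappa_p^-(\alpha)-\eta)\log N.
\]
\end{theorem}

Thus $\kappa_2(\alpha)$ is the exact worst-case factor for every $\alpha>1$, and $\kappa_1(\alpha)$ is exact for $\alpha\ge2$. No finite factor is possible at $\alpha=1$.

\noindent{\bf Related work:}
The i.i.d.\ rate for this problem was found by Wyner and Ziv \cite{wz}. One-shot bounds in terms of auxiliary random variables appear in \cite{wkt,li-anantharam,anshu-yao}. Zamir \cite{zamir} bounded the i.i.d.\ rate loss at equal distortion by half a bit per dimension for squared error, and by about $0.22$ bit per letter for binary Hamming distortion. These bounds say little when the rate is much smaller than the dimension. Some dimension-free factor for $d_1$ and $d_2$ follows from the distance sketches used in near neighbour search \cite{kor}, and constants of a similar form occur as exponents for near neighbour data structures \cite{alrw}. What Theorems \ref{th:ach} and \ref{th:con} add is the optimal factor for source coding.

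\paragraph{Distortion measured in an arbitrary metric space:}
Which property of the distortion makes such a theorem possible? The answer is coarse embeddability into Hilbert space, a notion from metric geometry (see Definition \ref{def:coarse}).

Let $(\cM,d)$ be a metric space. For $x,\hat x\in\cM^n$ and $\eta\ge0$, let $d^{(\eta)}(x,\hat x)$ be the least $t\geq 0$ such that $d(x_i,\hat x_i)>t$ for at most $\eta n$ indices $i$. In particular, $d^{(0)}$ is the largest distance between corresponding letters.

\begin{theorem}\label{th:metric}
(Metric spaces) The following are equivalent for a metric space $(\cM,d)$.
\begin{enumerate}
\item[(a)] $\cM$ embeds coarsely into Hilbert space.
\item[(b)] For all $D,\eta>0$ there are $D'$ and $C$ such that
\[
\ell^{\eps+\delta}[X|Y;d^{(\eta)},D']\le(1+\eta)H_0^\eps[X|Y;d^{(0)},D]+C\log(1/\delta)
\]
for all $n$, all $(X,Y)$ of finite range with $X\in\cM^n$, all $\eps\in[0,1)$ and all $\delta\in(0,\frac12]$.
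\end{enumerate}
\end{theorem}

For norms there is no need for blocks, and there is a dichotomy. Either the factor tends to one as the distortion is relaxed, or a single bit can cost arbitrarily many.

\begin{theorem}\label{th:norm}
(Normed spaces) The following are equivalent for a real normed space $E$ with $d(x,\hat x)=\|x-\hat x\|$. Here $(X,Y)$ ranges over pairs of finite range with $X\in E$, and $D>0$ is arbitrary.
\begin{enumerate}
\item[(a)] $E$ embeds coarsely into Hilbert space.
\item[(b)] For every $\eta>0$ there are $\alpha$ and $C$ such that, for all $(X,Y)$, $D$, $\eps\in[0,1)$ and $\delta\in(0,\frac12]$,
\[
\ell^{\eps+\delta}[X|Y;d,\alpha D]\le(1+\eta)H_0^\eps[X|Y;d,D]+C\log(1/\delta).
\]
\item[(c)] There are $\alpha,K<\infty$ and $\eps<\frac12$ such that $H_0^0[X|Y;d,D]\le1$ always implies $\ell^\eps[X|Y;d,\alpha D]\le K$.
\end{enumerate}
\end{theorem}

A Banach space satisfies (a) exactly when it is isomorphic to a subspace of some $L_0(\mu)$ \cite{randria}. In particular, the sequence space $\ell_p$ satisfies (b) for $1\le p\le2$, and it fails even (c) for $p>2$ \cite{johnson-randria}.

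\noindent{\bf Related work:}
The closest result is due to Andoni, Krauthgamer and Razenshteyn \cite{akr}. They showed that norms with distance sketches of constant size and constant approximation embed into $L_r$ for $r<1$. Their proof builds on the link between information and Poincar\'e inequalities in \cite{ajp}. A distance sketch gives (c). However, in (c) Charlie only chooses between two known candidates, so (c) does not directly give a sketch. We therefore prove the implication from (c) to (a) separately.

\paragraph{Distributed lossy source coding with two encoders:}
Now Alice and Bob observe i.i.d.\ copies of $X_1$ and $X_2$ and send separate messages at rates $R_1$ and $R_2$. Charlie reproduces the sources with expected distortions $D_1$ and $D_2$ per letter. Let $\cR$ be the closure of the set of achievable $(R_1,R_2,D_1,D_2)$. No single-letter description of $\cR$ is known in general. It contains the Berger--Tung region $\BT$ \cite{berger,tung} (see Definition \ref{def:BT}).

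\begin{theorem}\label{th:BT}
(Two encoders) Let $(X_1,X_2)$ have finite range in $\R^{n_1}\times\R^{n_2}$. Let both distortions be $d_p$, where $p\in\{1,2\}$. If $(R_1,R_2,D_1,D_2)\in\cR$, then for every $\alpha>1$
\[
\big(\kappa_p(\alpha)R_1,\ \kappa_p(\alpha)R_2,\ \alpha D_1,\ \alpha D_2\big)\in\BT.
\]
In particular, $2\cR\subseteq\BT\subseteq\cR$ for squared error. For absolute error, which includes binary Hamming distortion, $3\cR\subseteq\BT\subseteq\cR$.
\end{theorem}

\noindent{\bf Related work:}
The Berger--Tung region is exact for two scalar Gaussian sources under squared error \cite{wtv} and for logarithmic loss \cite{cw}. It is asymptotically exact for smooth sources at high resolution \cite{zamir-berger}. It is not exact in general \cite{wka}. Theorem \ref{th:BT} bounds the gap in all four coordinates, with constants that depend neither on the source nor on the dimensions.

\section{Trading distortion for rate}
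Warsi's second scheme for the helper problem \cite[Theorem 5]{warsi} has the encoder simulate a channel for the decoder. We use the same plan with one fixed channel: a Brownian motion whose drift encodes $X$. Charlie has a list of $2^R$ points, one of which is close to $X$. Simulating the channel costs $R$ bits plus a term proportional to the running time and to $D$. The dimension does not enter.

Charlie then averages over time the posterior mean of his list. This is the progressive mixture rule from statistics \cite{yang-barron}. Its excess error is $R$ divided by the running time, up to a constant, and balancing the two terms gives Theorem \ref{th:ach}. Relaxing the distortion is essential, since at equal distortion a Gaussian test channel can lose an unbounded factor in rate \cite{ostergaard-zamir}.

The helper problem itself supplies two of the converses. In Theorem \ref{th:con}, Alice's message must carry $R$ bits about a noisy copy of $X$. In Theorem \ref{th:BT}, each encoder in turn is treated as a helper.

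\section{Notation and definitions}
A \emph{source} is a pair $(X,Y)$ of random variables with finite range. The variable $X$ lies in a set $\cX$ with a distortion function $d:\cX\times\cX\to[0,\infty)$. A reproduction may be any point of $\cX$. We write $\log$ for the logarithm to base $2$, $h$ for the binary entropy, and $[1:M]$ for $\{1,\dots,M\}$.

\begin{definition}\label{def:H}
(Smooth zeroth order entropy at distortion $D$) $H_0^\eps[X|Y;d,D]$ is the least value of $\log N$ for which there are points $a_1(y),\dots,a_N(y)\in\cX$ with
\[
\Pr\Big\{\min_j d(X,a_j(Y))\le D\Big\}\ge1-\eps.
\]
\end{definition}

\begin{definition}\label{def:l}
(One-shot rate) $\ell^\eps[X|Y;d,D]$ is the least value of $\log M$ for which there are an encoder $e:\cX\to[1:M]$ and a decoder $f$ with $\Pr\{d(X,f(e(X),Y))\le D\}\ge1-\eps$.
\end{definition}

\begin{definition}\label{def:coarse}
(Coarse embedding) A metric space $(\cM,d)$ embeds coarsely into Hilbert space if there are a map $\varphi$ from $\cM$ to a Hilbert space and nondecreasing functions $\rho_-,\rho_+:[0,\infty)\to[0,\infty)$, with $\rho_-(t)\to\infty$ as $t\to\infty$, such that
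\[
\rho_-(d(a,b))\le\|\varphi(a)-\varphi(b)\|\le\rho_+(d(a,b))\qquad\text{for all }a,b\in\cM.
\]
\end{definition}

\begin{definition}\label{def:BT}
(Berger--Tung region) $\BT$ is the closed convex hull of the tuples satisfying
\[
R_1\ge I[X_1;W_1|W_2],\quad R_2\ge I[X_2;W_2|W_1],\quad R_1+R_2\ge I[X_1X_2;W_1W_2]
\]
and $D_j\ge\E\, d(X_j,f_j(W_1,W_2))$ for $j=1,2$. Here $f_1,f_2$ are functions, and $W_1,W_2$ have finite range and form a Markov chain $W_1$---$X_1$---$X_2$---$W_2$.
\end{definition}

We will use the following published results.

\begin{fact}\label{f:pml}
(Poisson matching lemma \cite{li-anantharam}) Let $\omega$ be a $\sigma$-finite measure on a Polish space. From one Poisson process one can select a point $\tilde U_P\sim P$ for each probability measure $P\ll\omega$, in such a way that for any two such measures $P,Q$, almost surely,
\[
\Pr\{\tilde U_Q\ne\tilde U_P\mid\tilde U_P\}\le\frac{dP/d\omega}{dQ/d\omega}(\tilde U_P).
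\]
\end{fact}

\begin{fact}\label{f:sdpi}
(Strong data processing \cite{ahlswede-gacs}) If $U$ is obtained from a binary variable $X$ by an independent flip of probability $(1-\theta)/2$, then $I[A;U]\le\theta^2I[A;X]$ for every joint distribution of $(A,X)$.
\end{fact}

\begin{fact}\label{f:wz}
(Wyner--Ziv theorem \cite{wz}) For an i.i.d.\ source with finite alphabets, the optimal rate at expected distortion $\Delta$ is the minimum of $I[X;V|Y]$ over finite $V$ with $V$---$X$---$Y$ and functions $f$ with $\E\,d(X,f(V,Y))\le\Delta$.
\end{fact}

\begin{fact}\label{f:immse}
(Information and estimation \cite{gsv}) Let $A$ be a random vector of finite range and let $V=\sqrt s A+Z$, where $Z$ is an independent standard Gaussian vector. In nats, $\frac{d}{ds}I[A;V]=\frac12\E\|A-\E[A|V]\|^2$ for $s\ge0$.
\end{fact}

\section{Source coding with side information under maximum distortion criterion}

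\subsection{Proof of Theorem \ref{th:ach}}
The following lemma lets us treat both distortion functions together. Put
\[
g:=\frac{1}{\kappa_p(\alpha)-1}.
\]

\begin{lemma}\label{l:rep}
There are $c_0,c_1>0$, depending only on $p$ and $\alpha$, with $c_1\alpha-c_0=g$ and the following property. For each finite $A\subset\R^n$ there are a finite-dimensional Euclidean space $\cH$, a closed convex set $\cC\subseteq\cH$, maps $\varphi:A\to\cH$ and $q:A\to\cC$, and a continuous map $r:\cC\to\R^n$ such that
\begin{equation}\label{eq:rep}
\|\varphi(x)-\varphi(a)\|^2=d_p(x,a),\qquad \Lambda_x(q(a))=c_0\,d_p(x,a),\qquad c_1\,d_p(x,r(m))\le\Lambda_x(m)
\end{equation}
for all $x,a\in A$ and $m\in\cC$. Here $\Lambda_x(m):=\|\varphi(x)-m\|^2-\operatorname{dist}(\varphi(x),\cC)^2$.
\end{lemma}

\begin{proof}
For $p=2$, take $\cC=\cH=\R^n$, identity maps, and $c_0=c_1=1$.

For $p=1$, let $t_{i0}<t_{i1}<\cdots$ be the values of the $i$th coordinate on $A$. For $k\ge1$ put $w_{ik}=t_{ik}-t_{i,k-1}$ and $\varphi(x)_{ik}=\mathbf 1\{x_i\ge t_{ik}\}$. Give $\cH$ the norm $\|u\|^2=\sum_{i,k} w_{ik}u_{ik}^2$. Then $x_i=t_{i0}+\sum_kw_{ik}\varphi(x)_{ik}$, and the first relation holds.

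Let $\gamma=1/(2\alpha)$, and let $\cC$ be the cube in which every coordinate lies in $[\gamma,1-\gamma]$. Then
\[
\Lambda_x(m)=\sum_{i,k} w_{ik}\big((\varphi(x)_{ik}-m_{ik})^2-\gamma^2\big).
\]
Let $q(a)$ be the point of $\cC$ nearest to $\varphi(a)$. The second relation holds with $c_0=1-2\gamma$. Finally, put
\[
\pi(u)=\frac{u^2-\gamma^2}{u^2+(1-u)^2-2\gamma^2},\qquad r(m)_i=t_{i0}+\sum_kw_{ik}\pi(m_{ik}).
\]
The denominator is at least $c_1:=\frac12-2\gamma^2$. Hence $c_1|b-\pi(u)|\le(b-u)^2-\gamma^2$ for $b\in\{0,1\}$ and $u\in[\gamma,1-\gamma]$. The third relation follows by the triangle inequality. Also $c_1\alpha-c_0=(\alpha-1)^2/(2\alpha)=g$.
\end{proof}

Let $\Pi$ be the nearest point projection onto $\cC$. Since $\cC$ is convex, $\Lambda_x(m)\ge\|\Pi\varphi(x)-m\|^2$ for $m\in\cC$. Therefore
\begin{equation}\label{eq:tri}
\|m-m'\|^2\le2\Lambda_x(m)+2\Lambda_x(m')\qquad\text{for }m,m'\in\cC.
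\end{equation}

Let $N=2^R$ and let $a_j(y)$ be as in Definition \ref{def:H}. Apply Lemma \ref{l:rep} to the set consisting of these points and the range of $X$. Put $L=\ln(3/\delta)$ and
\[
\sigma=\sqrt{\frac{L}{L+\ln N}},\qquad \lambda=\frac{g\sigma}{4(c_1\alpha+c_0)},\qquad \tau=\frac{\ln N+L/\lambda}{g(1-\sigma/2)},\qquad T=\frac{2\tau}{D}.
\]
Note that $\lambda<1/4$. The number of messages is
\[
M=\big\lceil N\exp(\tau+2\sqrt{\tau L}+L)\big\rceil.
\]
Since $(1-\sigma/2)^{-1}\le1+\sigma$, we have $\tau\le g^{-1}\ln N+O(\sqrt{L(L+\ln N)})$, with a constant depending only on $\alpha$. So $\log M$ obeys the bound in the theorem.

\medskip
\noindent{\bf Random code generation:}
For $u\in\cH$ let $P_u$ be the law of the path $V_t=tu+B_t$, $0\le t\le T$, where $B$ is standard Brownian motion in $\cH$. Its density with respect to $P_0$ is $Z_T(u)$, where
\[
Z_t(u)=\exp\big(\langle u,V_t\rangle-t\|u\|^2/2\big).
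\]
Let $Q_y=\frac1N\sum_jP_{\varphi(a_j(y))}$. Alice and Charlie share the Poisson process of Fact \ref{f:pml}, where $\omega$ is the product of $P_0$ and counting measure on $[1:M]$.

\medskip
\noindent{\bf Encoding:}
Given $x$, Alice selects the point $(V,k)$ for the product of $P_{\varphi(x)}$ and the uniform distribution on $[1:M]$. She sends $k$.

\medskip
\noindent{\bf Decoding:}
Given $y$ and $k$, Charlie selects the point $(\hat V,k)$ for the product of $Q_y$ and the point mass at $k$. Let $q_j=q(a_j(y))$. Evaluating $Z_t$ along $\hat V$, he computes
\[
m_t=\frac{\sum_jq_jZ_t(q_j)}{\sum_jZ_t(q_j)},\qquad \bar m=\frac1T\int_0^Tm_t\,dt .
\]
Both lie in $\cC$. He outputs $r(\bar m)$.

\medskip
\noindent{\bf Probability of error:}
With probability at least $1-\eps$, the pair $(x,y)$ has a list element $a$ with $d_p(x,a)\le D$. Fix such $x,y,a$ and write $V_t=t\varphi(x)+B_t$. First,
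\[
\ln\frac{dP_{\varphi(x)}}{dQ_y}(V)\le\ln N+\frac T2\|\varphi(x)-\varphi(a)\|^2+\langle\varphi(x)-\varphi(a),B_T\rangle .
\]
The second term is at most $\tau$. The third is a centred Gaussian with variance at most $2\tau$, so it exceeds $2\sqrt{\tau L}$ with probability at most $e^{-L}$. Apply Fact \ref{f:pml} for each fixed value of $k$. It gives
\[
\Pr\{\hat V\ne V\mid V,k\}\le \frac1M\frac{dP_{\varphi(x)}}{dQ_y}(V).
\]
Hence $\Pr\{\hat V\ne V\}\le2e^{-L}$.

It remains to bound the distortion when $m_t$ is computed along $V$. Let $\bar Z_t=\frac1N\sum_jZ_t(q_j)$ and $q=q(a)$. It\^o's formula gives
\[
\ln\bar Z_T=\int_0^T\langle m_t,dV_t\rangle-\frac12\int_0^T\|m_t\|^2dt.
\]
Therefore, except with probability $e^{-L}$,
\begin{align*}
\frac12\int_0^T\big(\Lambda_x(m_t)-\Lambda_x(q)\big)dt
&\overset a=\ln\frac{Z_T(q)}{\bar Z_T}+\int_0^T\langle m_t-q,dB_t\rangle\\
&\overset b\le\ln N+\frac L\lambda+\frac\lambda2\int_0^T\|m_t-q\|^2dt\\
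&\overset c\le\ln N+\frac L\lambda+\lambda\int_0^T\big(\Lambda_x(m_t)+\Lambda_x(q)\big)dt .
\end{align*}
Here $a$ follows by substituting $dV_t=\varphi(x)dt+dB_t$. Step $b$ uses $Z_T(q)\le N\bar Z_T$ and Markov's inequality for the exponential martingale of $\lambda\int\langle m_t-q,dB_t\rangle$. Step $c$ is \eqref{eq:tri}.

The function $\Lambda_x$ is convex, and $\Lambda_x(q)\le c_0D$. Rearranging, we get
\[
(1-2\lambda)\Lambda_x(\bar m)\le(1+2\lambda)c_0D+g(1-\sigma/2)D=(1-2\lambda)c_1\alpha D,
\]
where the equality uses the definition of $\lambda$. By \eqref{eq:rep}, $d_p(x,r(\bar m))\le\alpha D$.

The total error probability is at most $\eps+3e^{-L}=\eps+\delta$. Some realization of the Poisson process does at least as well, and it defines a deterministic code. This completes the proof.

\subsection{Proof of Theorem \ref{th:con}}
For $s\in(0,1]$ and $\theta\in(0,1)$, define a source $\cP(s,\theta)$ as follows.
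\begin{itemize}
\item $X$ is uniform on $\{-1,1\}^n$. A random set $S$ contains each coordinate independently with probability $s$.
\item $U\in\{-1,1\}^S$ is obtained from $X_S$ by independent flips of probability $(1-\theta)/2$.
\item $J$ is uniform on $[1:N]$ and $U_J=U$. The other $U_j$ are independent and uniform on $\{-1,1\}^S$.
\item $Y=(S,X_{S^c},U_1,\dots,U_N)$.
\end{itemize}
Then $J$ is independent of $Y$. Given $(Y,J)$, the vector $X_S$ has independent coordinates and mean $\theta U_J$. We write $e=e(X)$ for Alice's message.

\begin{lemma}\label{l:list}
Fix $s,\theta,N,M$ and $\gamma\in(0,1)$, and let $n\to\infty$. Suppose a code for $\cP(s,\theta)$ has at most $M$ messages and achieves $d_p(X,\hat X)\le(1-\gamma)sn$ with probability at least $1-\eps-o(1)$. Then
\[
I[e;U|S,X_{S^c}]\ge(1-\eps)\log N-\log(36/\gamma^2)-o(1).
\]
\end{lemma}

\begin{proof}
Clipping $\hat X$ to $[-1,1]^n$ does not increase the distortion, so assume that it lies there. Take all inner products over $S$. Then
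\[
d_1(X,\hat X)\ge|S|-\langle X,\hat X\rangle,\qquad d_2(X,\hat X)\ge|S|-2\langle X,\hat X\rangle.
\]
By Chebyshev's inequality, the following hold with probability $1-o(1)$:
\begin{itemize}
\item $|S|=sn+O(n^{2/3})$;
\item $|\langle X-\theta U_J,\hat x\rangle|\le n^{2/3}$ for each of the at most $M$ outputs $\hat x$ available to Charlie given $Y$;
\item the Gram matrix of $U_1,\dots,U_N$ has operator norm at most $2|S|$.
\end{itemize}
If these hold and the code succeeds, then $\langle U_J,\hat X\rangle\ge\gamma|S|/3$ for large $n$. Also $\sum_j\langle U_j,\hat X\rangle^2\le2|S|^2$, so at most $18/\gamma^2$ indices have such a large inner product. Fano's inequality for lists gives
\[
H[J|e,Y]\le1+\log(18/\gamma^2)+(\eps+o(1))\log N.
\]
The lemma follows, because
\[
\log N-H[J|e,Y]=I[e;J|Y]\le I[e;J,U_1,\dots,U_N|S,X_{S^c}]=I[e;U|S,X_{S^c}].\qedhere
\]
\end{proof}

For an encoder $e$ and $s\in[0,1]$, let $G(s):=H[e|S,X_{S^c}]$. The next lemma uses a known comparison between flips and erasures; see \cite{pw}. Concavity in the noise level plays a similar role in the lower bounds for locality sensitive hashing in \cite{owz}.

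\begin{lemma}\label{l:G}
$G$ is concave and nondecreasing, with $G(0)=0$ and $G(1)=H[e]$. Moreover,
\begin{align}
I[e;U]&\le H[e]-G(1-\theta^2)&&\text{under }\cP(1,\theta),\label{eq:G1}\\
I[e;U|S,X_{S^c}]&\le\theta^2G(s)&&\text{under }\cP(s,\theta).\label{eq:G2}
\end{align}
\end{lemma}

\begin{proof}
For a fixed set $S$ we have $H[e|X_{S^c}]=|S|+H[X_{S^c}|e]-H[X|e]$. This is a nondecreasing submodular function of $S$. The second derivative of $G$ is a sum of expected mixed second differences of this function, so it is nonpositive.

For \eqref{eq:G1}, replace the coordinates of $U$ one at a time by the outputs of erasure channels that reveal $X_i$ with probability $\theta^2$. Apply Fact \ref{f:sdpi} conditionally on the other outputs. It shows that no replacement decreases the information about $e$. After the last replacement this information is $H[e]-G(1-\theta^2)$.

By concavity, the right side of \eqref{eq:G1} is at most $\theta^2H[e]$. Applying this bound for each value of $(S,X_{S^c})$ and averaging gives \eqref{eq:G2}.
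\end{proof}

In both cases below, Charlie has a list of $N$ points, one of which is within distortion $D$ of $X$ with probability $1-o(1)$ as $n\to\infty$. The source in the theorem is obtained by conditioning on this event, so that $H_0^0\le\log N$. A code with error $\eps$ for the conditioned source has error at most $\eps+o(1)$ for the original one. We may assume $M\le N^{\kappa_p(\alpha)}$, since otherwise there is nothing to prove. For large $n$, the bound of Lemma \ref{l:list} with error $2\eps$ is then at least
\[
R':=(1-2\eps)\log N-\log(72/\gamma^2).
\]

\noindent{\bf Squared error:}
Take $\cP(1,\theta)$ with $\theta^2>1-1/\alpha$, and the list $\{\theta U_j\}$. Let $D=(1+\gamma)(1-\theta^2)n$, with $\gamma$ so small that $\alpha D\le(1-\gamma)n$. Lemma \ref{l:list} and \eqref{eq:G2} give
\[
\log M\ge H[e]\ge R'/\theta^2.
\]
As $\theta^2$ decreases to $1-1/\alpha$, the coefficient of $R'$ tends to $\kappa_2(\alpha)$.

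\medskip
\noindent{\bf Absolute error:}
Take $\theta>1-1/\alpha$, a small $s>0$, and $\theta'=1-s(1-\theta)$. Use an equal mixture of $\cP(s,\theta)$ and $\cP(1,\theta')$, and let $Y$ reveal which component was chosen. Alice does not see this choice, so one encoder serves both components.

The list consists of the $U_j$, completed by $X_{S^c}$. In both components the correct element is at distance $(s(1-\theta)+o(1))n$ from $X$, with probability $1-o(1)$. Let $D=(1+\gamma)s(1-\theta)n$, with $\gamma$ so small that $\alpha D\le(1-\gamma)sn$. The error on each component is at most $2\eps+o(1)$. Lemmas \ref{l:list} and \ref{l:G} give
\[
G(s)\ge R'/\theta^2\qquad\text{and}\qquad H[e]\ge R'+G(1-\theta'^2).
\]
We have $1-\theta'^2\ge s(1-\theta)(2-s)$. Concavity and monotonicity give $G(u)\ge\min\{1,u/s\}G(s)$ for all $u\in[0,1]$. Hence
\[
\log M\ge R'\Big(1+\frac{\min\{1,(1-\theta)(2-s)\}}{\theta^2}\Big).
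\]
As $s\to0$ and $\theta$ decreases to $1-1/\alpha$, the coefficient of $R'$ tends to $\kappa_1^-(\alpha)$.

In both cases we choose $\theta,s,\gamma$ first, then $\eps$ small, then $N$ large, and finally $n$ large. This completes the proof.

\subsection{Relation to previous works}
Like the bounds in \cite{warsi}, Theorem \ref{th:ach} gives an asymptotic result that needs neither stationarity nor ergodicity. Take any sequence of sources indexed by the block length $n$, and put $\delta=1/n$. Suppose an encoder that sees $Y^n$ meets a maximum distortion criterion $D$ per letter at rate $R$. Then an encoder that does not see $Y^n$ meets the criterion $\alpha D$ at rate $\kappa_p(\alpha)R$. Unlike the additive bound of \cite{zamir}, the resulting bound on the loss vanishes with $R$ and does not grow with the dimension of a letter.

\section{Distortion measured in an arbitrary metric space}
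Both converses use the following criterion. It is a form of the duality between coarse embeddings and Poincar\'e inequalities \cite{tessera,ostrovskii}, and we include a proof for completeness.

\begin{lemma}\label{l:crit}
Let $(\cM,d)$ be a metric space and $c>0$. Suppose that for all $D,\eta>0$ there is $D^*$ with the following property. For all finitely supported distributions $\mu$ on pairs at distance at most $D$ and $\nu$ on pairs at distance more than $D^*$, some map $f$ from the points involved to the unit ball of a Hilbert space satisfies
\[
\E_\mu\|f(a)-f(b)\|^2\le\eta,\qquad \E_\nu\|f(a)-f(b)\|^2\ge c.
\]
Then $\cM$ embeds coarsely into Hilbert space.
\end{lemma}

\begin{proof}
Fix $D$ and $\eta$. We may take $D^*\ge D$. Call a pair \emph{near} if its distance is at most $D$, and \emph{far} if its distance exceeds $D^*$. We claim that one map $f$ from $\cM$ to a unit ball has squared distance at most $\eta$ on all near pairs and at least $c$ on all far pairs.

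First consider a finite set $F\subseteq\cM$. If it has no far pair, take $f=0$. Otherwise, the arrays $\Delta=(\|f(a)-f(b)\|^2)_{a,b\in F}$ form a compact convex set. If none of them satisfied the constraints, separation would give $\mu,\nu$ and $u,v\ge0$ such that $u\E_\mu\Delta-v\E_\nu\Delta>u\eta-vc$ for every $\Delta$. This contradicts the hypothesis. The claim for all of $\cM$ follows from the compactness of the set of Gram kernels in $[-1,1]^{\cM\times\cM}$.

Let $f_k$ and $D_k^*$ be given by the claim for $D=k$ and $\eta=2^{-k}$, where $k=1,2,\dots$. Fix $x_0\in\cM$ and put $\varphi(x)=\bigoplus_k(f_k(x)-f_k(x_0))$. If $d(a,b)=t$, then
\[
c\,|\{k:D_k^*<t\}|\le\|\varphi(a)-\varphi(b)\|^2\le4t+1 .
\]
So $\varphi$ is a coarse embedding.
\end{proof}

\subsection{Proof of Theorem \ref{th:metric}}
\noindent{\bf Achievability, (a) implies (b):}
Let $\varphi$ and $\rho_\pm$ be as in Definition \ref{def:coarse}. We may assume $\rho_+>0$. Choose $\alpha$ with $\kappa_2(\alpha)\le1+\eta/2$. Then choose $D'$ with $\eta\rho_-(D')^2\ge4\alpha\rho_+(D)^2$.

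Apply $\varphi$ letter by letter to $X$ and to Charlie's lists. The images span a finite-dimensional space. Moreover, $d^{(0)}(x,a)\le D$ implies $\|\varphi(x)-\varphi(a)\|^2\le n\rho_+(D)^2$. Theorem \ref{th:ach} therefore gives a code whose output $z$ satisfies
\[
\|\varphi(X)-z\|^2\le\alpha n\rho_+(D)^2
\]
with probability at least $1-\eps-\delta$. By the arithmetic-geometric mean inequality, its length obeys the bound in (b).

Charlie outputs the point $\hat x$ in the range of $X$ whose image is nearest to $z$. On success, $\|\varphi(X)-\varphi(\hat x)\|^2\le4\alpha n\rho_+(D)^2$. Each letter at distance more than $D'$ contributes at least $\rho_-(D')^2$ to this sum. So there are at most $\eta n$ such letters.

\medskip
\noindent{\bf Converse, (b) implies (a):}
Fix $D$ and $\eta\le1/32$, and let $D'$ be given by (b). Let $\mu$ and $\nu$ be as in Lemma \ref{l:crit}, with $D^*=2D'$.

Generate one letter as follows. A fair coin selects $\mu$ or $\nu$, a pair $(a,b)$ is drawn from the selected distribution, and $X$ is $a$ or $b$ with equal probability. The side information $Y$ consists of the coin and the pair. Take $n$ independent letters.

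An encoder that sees $Y^n$ needs one bit for each letter drawn from $\nu$ and none for the others. So $H_0^{\eps_n}[X^n|Y^n;d^{(0)},D]\le n/2+n^{2/3}$ for some $\eps_n\to0$. By (b) with $\delta=1/n$, there are codes of rate at most $(1+\eta)/2+o(1)$. Their expected fraction of letters at distance more than $D'$ is at most $\eta+o(1)$.

Apply Fact \ref{f:wz} to the distortion $\mathbf 1\{d(x,\hat x)>D'\}$, for which there are only finitely many inequivalent reproduction letters. We obtain a channel $W(v|x)$ with
\[
I[X;V|Y]\le(1+\eta)/2,
\]
and an estimate from $(V,Y)$ that is farther than $D'$ from $X$ with probability at most $\eta$.

Let $f(x)=(\sqrt{W(v|x)})_v$, which is a unit vector. For a pair $a\ne b$, let $I(a,b)$ be the information between $X$ and $V$ given that pair. Let $\pi$ be the smaller of the posterior probabilities of $a$ and $b$. Averaging over $V$,
\[
I(a,b)=1-\E\,h(\pi),\qquad \tfrac12\|f(a)-f(b)\|^2=1-\E\,2\sqrt{\pi(1-\pi)}.
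\]
Since $h(\pi)\le2\sqrt{\pi(1-\pi)}$, we get $\|f(a)-f(b)\|^2\le2I(a,b)$. This also holds for $a=b$, with $I(a,a)=0$.

Under $\nu$, an estimate within $D'$ of $X$ identifies $X$. So the mean of $\pi$ under $\nu$ is at most $2\eta$. Jensen's inequality gives
\[
\E_\nu\|f(a)-f(b)\|^2\ge2(1-2\sqrt{2\eta})\ge1,\qquad \E_\nu I(a,b)\ge1-h(2\eta).
\]
On the other hand, $\E_\mu I(a,b)+\E_\nu I(a,b)=2I[X;V|Y]\le1+\eta$. Hence
\[
\E_\mu\|f(a)-f(b)\|^2\le2\big(\eta+h(2\eta)\big).
\]
The right side tends to zero with $\eta$, so Lemma \ref{l:crit} applies with $c=1$. This completes the proof.

\subsection{Proof of Theorem \ref{th:norm}}
To see that (a) implies (b), rescale so that $D=1$ and apply Theorem \ref{th:metric} with $n=1$ and $\eta<1$. Taking $\eps=0$ and $\delta=1/4$ in (b) gives (c).

Now assume (c). Put $M=\lfloor2^K\rfloor$ and $c=(1-2\eps)^2/M$. Given $D_0,\eta>0$, choose an integer $j\ge2/\eta$ and put
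\[
D=jD_0,\qquad D^*=2(\alpha+1)D.
\]
We verify the hypothesis of Lemma \ref{l:crit} for $D_0$, $\eta$ and $D^*$. Call two finitely supported distributions $P,P'$ on $E$ \emph{separated} if they are supported within distance $D$ of points $a$ and $b$, respectively, where $\|a-b\|>D^*$.

\medskip
\noindent{\bf Part I: From codes to a kernel.}
Let $F\subset E$ be finite. Consider the triples $(x,a,b)\in F^3$ with $\|a-b\|>D^*$ and $x$ within distance $D$ of $a$ or of $b$. Every distribution on these triples is a source with $Y=(a,b)$ and $H_0^0\le1$. A reproduction within $\alpha D$ of $x$ reveals which of $a,b$ is close to $x$.

By (c) and the minimax theorem, there is a random pair consisting of an encoder $e:F\to[1:M]$ and a test $t(i,a,b)\in\{0,1\}$ with the following property. On every triple, with probability at least $1-\eps$, the value $t(e(x),a,b)$ correctly indicates whether $x$ is close to $a$.

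Let $k(x,x')=\Pr\{e(x)=e(x')\}$. This is a positive semidefinite kernel with unit diagonal. For a signed measure $\xi$ write $\|\xi\|_k^2=\sum_{x,x'}\xi(x)\xi(x')k(x,x')$. If $P,P'$ are separated, with supports and centres in $F$, the Cauchy--Schwarz inequality gives
\[
1-2\eps\le\E\sum_{i=1}^Mt(i,a,b)\,(P-P')(e^{-1}(i))\le\sqrt M\,\|P-P'\|_k.
\]
Therefore
\begin{equation}\label{eq:margin}
\|P-P'\|_k^2\ge c.
\end{equation}

\noindent{\bf Part II: Making the kernel invariant.}
This averaging step is standard; see \cite{amm}. Consider the positive semidefinite kernels on $E$ with unit diagonal that satisfy \eqref{eq:margin} for all separated $P,P'$. They form a compact convex subset of $[-1,1]^{E\times E}$. Each constraint involves only finitely many points, so Part I shows that this set is nonempty.

Translations of $E$ act on the set by commuting continuous affine maps. By the Markov--Kakutani theorem, the set contains an invariant kernel $k$. By Bochner's theorem for the discrete abelian group $E$,
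\[
k(x,x')=\int\chi(x-x')\,d\sigma(\chi)
\]
for a probability measure $\sigma$ on the characters $\chi$ of $E$.

\medskip
\noindent{\bf Part III: Smoothing by a random walk.}
Let $\mu$ be a finitely supported distribution on pairs at distance at most $D_0$. Consider a random walk whose step is $0$ with probability $1/2$, and otherwise is $\pm(a-b)$ with a uniform sign and $(a,b)\sim\mu$. The characteristic function of a step is
\[
\psi(\chi)=\tfrac12\big(1+\E_\mu\operatorname{Re}\chi(a-b)\big)\in[0,1].
\]
Define $f(x)\in L^2(\sigma)$ by $f(x)(\chi)=\chi(x)\psi(\chi)^j$. It lies in the unit ball, and
\[
\E_\mu\|f(a)-f(b)\|^2=\int4(1-\psi)\psi^{2j}\,d\sigma\le\frac4{2j+1}\le\eta.
\]
Now let $\|a-b\|>D^*$, and let $P,P'$ be the laws after $j$ steps of the walk started at $a$ and at $b$. They are separated, because $jD_0=D$. Hence $\|f(a)-f(b)\|^2=\|P-P'\|_k^2\ge c$ by \eqref{eq:margin}. Lemma \ref{l:crit} now gives (a). This completes the proof.

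\section{Distributed lossy source coding with two encoders}

\subsection{Proof of Theorem \ref{th:BT}}
Write $\kappa=\kappa_p(\alpha)=1+1/g$. We first replace a joint test channel by separate ones.

\begin{lemma}\label{l:sep}
Let $X=(X_1,\dots,X_k)$, $\hat X=(\hat X_1,\dots,\hat X_k)$ and $U$ have finite range. Suppose $\E\,d_p(X_j,\hat X_j)\le D_j$, where $D_j>0$. For every $\zeta>0$ there is $V=(V_1,\dots,V_k)$ of finite range, with each $V_j$ obtained from $X_j$ through an independent channel, such that
\[
I[X;V|U]\le\kappa\,I[X;\hat X|U],
\]
and each $X_j$ can be estimated from $(V,U)$ with expected distortion at most $\alpha D_j+\zeta$.
\end{lemma}

\begin{proof}
We work in nats and put $R=I[X;\hat X|U]$. For each $j$, apply Lemma \ref{l:rep} to the ranges of $X_j$ and $\hat X_j$. We omit the index $j$ on the resulting maps. For $s\in[0,\infty)^k$ let $V_j=\sqrt{s_j}\,\varphi(X_j)+Z_j$, where the $Z_j$ are independent standard Gaussian vectors. Put
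\[
F(s):=I[\hat X;V|U]=I[X;V|U]-I[X;V|U,\hat X].
\]
The function $F$ is continuous, $F(0)=0$, and $F\le R$ by data processing. Let
\[
m_j=\E[\varphi(X_j)|V,U],\qquad \mu_j=\E[\varphi(X_j)|V,U,\hat X].
\]
Apply Fact \ref{f:immse} to both terms of $F$, conditionally on the other components of $V$. It gives $\partial F/\partial s_j=\frac12\E\|\mu_j-m_j\|^2$.

Choose $s$ to maximize $F(s)-\frac g2\sum_js_jD_j$. A maximizer exists because $F$ is bounded. At the maximizer every right partial derivative is nonpositive, and the value is nonnegative. Thus
\begin{equation}\label{eq:opt}
\E\|\mu_j-m_j\|^2\le gD_j,\qquad \frac12\sum_js_jD_j\le \frac Rg.
\end{equation}
Compare the law of $V_j$ given $X_j$ with the Gaussian law centred at $\sqrt{s_j}\varphi(\hat X_j)$. By \eqref{eq:rep}, this gives $I[X;V|U,\hat X]\le\frac12\sum_js_jD_j$. Hence $I[X;V|U]\le R+R/g=\kappa R$.

We turn to the distortion. Let $u=m_j-\Pi m_j$. Every $q\in\cC$ satisfies $\langle u,q-\Pi m_j\rangle\le0$, so
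\begin{align*}
\|\mu_j-q\|^2&\ge2\langle u,\mu_j-q\rangle-\|u\|^2\\
&\ge2\langle u,\mu_j-\Pi m_j\rangle-\|u\|^2
=\|\mu_j-\Pi m_j\|^2-\|\mu_j-m_j\|^2.
\end{align*}
Both $\Pi m_j$ and $q(\hat X_j)$ are functions of $(V,U,\hat X)$. Therefore, by \eqref{eq:opt},
\[
\E\Lambda_{X_j}(\Pi m_j)-\E\Lambda_{X_j}(q(\hat X_j))=\E\|\mu_j-\Pi m_j\|^2-\E\|\mu_j-q(\hat X_j)\|^2\le gD_j.
\]
By \eqref{eq:rep}, the estimate $r(\Pi m_j)$ has expected distortion at most $(c_0+g)D_j/c_1=\alpha D_j$.

Finally, quantize each $V_j$ along increasing finite partitions that generate the Borel sets. This does not increase $I[X;V|U]$. The conditional means are bounded and converge to $m_j$, and $r\circ\Pi$ is continuous. So a sufficiently fine partition increases each distortion by at most $\zeta$.
\end{proof}

Since $\BT$ is closed, it suffices to treat a code of block length $n$ with rates at most $R_1,R_2$ and distortions at most $D_1,D_2>0$. Let $M_A$ and $M_B$ be the messages. Let $X(t)$ be the $t$th source pair and $\hat X(t)$ its reproduction. For an independent uniform $T\in[1:n]$, put
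\[
X=X(T),\qquad \hat X=\hat X(T),\qquad U=(T,M_A,X(1),\dots,X(T-1)).
\]
As in the converse for the helper problem \cite{wyner}, we have the Markov chain $U$---$X_1$---$X_2$. The chain rule gives
\[
I[X;U]=\tfrac1nI[X^n;M_A]\le R_1,\qquad I[X;\hat X|U]\le\tfrac1nI[X^n;M_B|M_A]\le R_2.
\]
Apply Lemma \ref{l:sep}, and put $W_1=(U,V_1)$ and $W_2=V_2$. These satisfy the Markov condition of Definition \ref{def:BT}. The corner point $r_1=I[X_1;W_1]$, $r_2=I[X_2;W_2|W_1]$ lies in $\BT$ with distortions $\alpha D_j+\zeta$. It satisfies
\[
r_2\le I[X;V|U]\le\kappa R_2,\qquad r_1+r_2=I[X;U]+I[X;V|U]\le\kappa(R_1+R_2).
\]
Exchanging Alice and Bob gives a second point $(r_1',r_2')$ with the same distortions. It satisfies $r_1'\le\kappa R_1$ and $r_1'+r_2'\le\kappa(R_1+R_2)$.

If $r_1\le\kappa R_1$, the first point has the required rates. Otherwise, some point on the segment between the two has first rate exactly $\kappa R_1$. The bound on the sum then shows that its second rate is at most $\kappa R_2$. Letting $\zeta\to0$ proves the main assertion.

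The last statements follow from $\kappa_2(2)=2$ and $\kappa_1(3)=5/2$. For binary sources, a real estimate can be replaced by a posterior median in $\{0,1\}$. So absolute error and Hamming distortion give the same regions. This completes the proof.

\subsection{Relation to previous works}
Time sharing between two corner points is also central to the converse of Courtade and Weissman for logarithmic loss \cite{cw}. Lemma \ref{l:sep} makes this approach work for squared and absolute error, at the price of the factors $\kappa_p(\alpha)$ and $\alpha$.

The lemma holds for any number $k$ of encoders. Take $U$ constant and apply the Berger--Tung scheme for $k$ encoders, whose sum rate is $I[X;V]$. It follows that separate encoders achieve the distortions $\alpha D_j$ at a sum rate at most $\kappa_p(\alpha)$ times the joint rate-distortion function at $(D_1,\dots,D_k)$. Bounds that do not grow with the number of encoders were obtained for Gaussian fields in \cite{kashyap}. The present bound holds for every i.i.d.\ source of finite range.

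\section{Conclusion}
Once the distortion may be relaxed, the cost of hiding side information from the encoder is governed by embeddability into Hilbert space, in the sense of Theorems \ref{th:metric} and \ref{th:norm}. We found the exact worst-case factor for squared error, and for absolute error when $\alpha\ge2$. For absolute error with $1<\alpha<2$, our bounds differ by a factor smaller than two, and we have not determined the exact value. We do not claim that the constants in Theorem \ref{th:BT} are optimal.

\end{document}
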